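# Disentangling Causal Effects from Sets of Interventions without Additive Noise: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments often assign many treatments at once, while decisions concern one treatment at a time. When the treatments are confounded, existing methods recover single effects from joint interventions by assuming additive Gaussian noise. We show that restrictions on the form of the mechanisms can be dropped if the confounder is of limited complexity. Suppose that $K$ treatments influence each other and the outcome arbitrarily, and depend Lipschitz-continuously on a bounded $d$-dimensional confounder. Under an overlap condition, joint interventions that fix all but $\tilde O(\sqrt{Kd})$ treatments determine every interventional distribution to within any inverse-polynomial error. This threshold is optimal up to logarithmic factors: below it, even the sign of a large single effect can be unidentifiable. Without overlap, leaving a vanishing fraction of the treatments free suffices exactly when the confounder has $e^{o(K)}$ effective states. We also give an algorithm that samples from unseen interventions without estimating the confounder, and prove a nearly matching lower bound on the exponent of its sample size.

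## 1 Introduction

A trial may prescribe most of a patient's medication, and a platform may randomise most of the campaigns a user sees. A practitioner then wants to know what happens if one treatment is changed and the others are left to respond naturally. This is difficult because treatments interact, trigger one another, and share hidden causes with the outcome.

Jeunen et al. (2022) formalised this *disentangling* problem. They showed that it has no general solution, and solved it for additive Gaussian noise when treatments do not cause each other. Additive noise is a substantial restriction, since it prevents a hidden variable from modifying the effect of a treatment assignment. Their counterexamples leave open how much experimentation is needed without it.

We answer this question in terms of the number $k$ of treatments that an experiment leaves free. The full joint intervention has $k=0$, and a single intervention has $k=K-1$. For a low-dimensional confounder, the problem changes from unsolvable to solvable near $k=\sqrt K$. We make the following contributions:

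1. Counterexamples showing that about $\sqrt{Kd}$ free treatments are necessary, even with observational data. (§3.1)
2. A proof that about $\sqrt{Kd}$ suffice, with arbitrary causal links between treatments and an arbitrary outcome mechanism. We also give a bound that requires no overlap. (§3.2)
3. A proof that the reverse problem, predicting joint effects from small interventions, needs interventions of size $\Omega(K)$ in the same models. (§3.3)
4. Learning algorithms with finite-sample guarantees. (§4)

## 2 Related Work

**Disentangling and combining interventions:** Elahi et al. (2024) extend Jeunen et al. (2022) to treatments that cause each other, using further interventions and retaining additive Gaussian noise. Saengkyongam and Silva (2020) combine single interventions under that noise model, and Kekić et al. (2025) do so for additive outcome mechanisms. Lee et al. (2019) characterise identification from the causal graph alone, which does not identify our target when a confounder affects every variable. We restrict the complexity of the confounder instead of the graph or the form of the mechanisms.

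**Limited confounding:** Wang and Blei (2019) proposed inferring a shared confounder from many treatments, and D'Amour (2019) showed that this need not identify causal effects. Positive results for finitely many confounder states use sparse graphs (Gordon et al., 2023) or a parametric outcome model (Saha et al., 2026). We allow complete graphs and continuous confounders, and do not require the confounder to be identifiable.

**Moments and extrapolation:** A mixture of $R$ product distributions is determined by its moments of order at most $2R-1$ (Chen and Moitra, 2019), a fact extended to sequential decisions by Kwon et al. (2022). Our threshold depends on $\log R$, which is what admits continuous confounders.

Square-root thresholds are familiar from approximate inclusion–exclusion (Linial and Nisan, 1990). The closest mathematical result is by Bogdanov et al. (2019). Their bound for exchangeable bits gives the rate $e^{-\Omega(k^2/K)}$ for mixtures of i.i.d. binary variables. Our counterexamples adapt moment-matching mixtures of the kind studied by Bogdanov et al. (2022). In our upper bound, the treatments need not be exchangeable or independent given the confounder. The experiments are also not marginals of the target, because fixing a treatment changes those downstream.

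We borrow the use of analytic continuation from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Cortez et al. (2022) extrapolate in a treatment probability under an assumption of low-order interactions. Our new ingredient is a martingale bound that permits extrapolation for arbitrary causal mechanisms.

## 3 Model Identifiability

We measure identifiability by the *ambiguity* of an estimand: the largest difference in its value between two models that agree on all available regimes. Throughout, $c,C>0$ are absolute constants, $K\ge2$, and $\mathrm{TV}$ denotes total variation distance.

**Problem Definition.** The treatments follow a known causal order, and

$$X_j=f_j(X_{<j},U,N_j)\quad(j=1,\dots,K),\qquad Y=f_Y(X,U,N_Y).$$

The confounder $U$ and the noise terms are mutually independent. Given $U=u$ and the earlier treatments, $X_j$ has a jointly measurable density $p_j^u(x_j\mid x_{<j})$ with respect to a fixed $\sigma$-finite measure. This covers discrete and continuous treatments. Nothing is assumed about $f_Y$. Pre-treatment covariates are handled by conditioning on them throughout, so they may depend on $U$.

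A *regime* is an intervention $\mathrm{do}(X_S=x_S)$, under which all other variables are recorded. It is **$k$-free** if at most $k$ treatments lie outside $S$. We ask how closely the $k$-free regimes determine the others. The answer depends on two parameters.

**Definition 1 (Confounding number).** A model has confounding number at most $R$ if there are measurable functions $h^r_j(x_j\mid x_{<j})\ge0$, for $r=1,\dots,R$, such that:

- $\int h_j^r(x_j\mid x_{<j})\,dx_j\le1+1/K$ for all $r,j,x_{<j}$;
- for each $u$ there is an $r$ with $p_j^u\le h_j^r$ for all $j$ and $x$.

**Definition 2 (Overlap).** A model has overlap $\Gamma$ if $\int (p_j^u)^4/(p_j^v)^3\,dx_j\le\Gamma$ for all $u,v,j,x_{<j}$, with $0/0=0$.

A confounder with $R$ states has confounding number at most $R$. For $U\in[0,1]^d$, we have two basic examples.

- Binary treatments have propensities in $[\gamma,1-\gamma]$ that are $\Lambda$-Lipschitz in $u$ for the sup norm. Then $\Gamma\le\gamma^{-3}$.
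- Continuous treatments satisfy $X_j=f_j(X_{<j},U)+N_j$, with $N_j$ standard normal and $f_j$ $\Lambda$-Lipschitz in $u$. Then $\Gamma\le e^{6\Lambda^2}$.

In both cases, taking upper envelopes over cubes of side $1/\lceil\Lambda K\rceil$ gives $R\le\lceil\Lambda K\rceil^d$. Overlap concerns one treatment at a time, so the joint propensity can still vary exponentially with $U$.

### 3.1 Unidentifiability below the Square Root

The following counterexamples use binary variables and no causal links between treatments.

**Theorem 1 (Unidentifiability with few free treatments).** *In each case below, there are two models that agree on all $k$-free regimes and on all regimes leaving $X_1$ free, including the observational one. Their values of*

$$\mathbb E[Y\mid \mathrm{do}(X_1=1)]-\mathbb E[Y\mid \mathrm{do}(X_1=0)]$$

*are $\tau$ and $-\tau$.*

1. *If $k+2\le(K-1)/\pi$, one can take $U\in[0,1]$ and $\tau\ge\frac16e^{-\pi^2(k+2)^2/(K-1)}$.*
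2. *If $k<d\kappa$, where $\kappa=\big\lfloor\sqrt{\lfloor (K-1)/d\rfloor/(8\log 8d)}\big\rfloor$, one can take $U\in[0,1]^d$ and $\tau\ge\frac1{12}$.*
3. *If $k\le K-2$, one can take $U$ with $2^{k+2}$ states and $\tau=\frac16$.*

*In cases 1 and 2, all propensities lie in $[\frac14,\frac34]$ and are $2$-Lipschitz in $U$.*

Case 1 rules out exact identification until $k$ is proportional to $K$. The ambiguity nevertheless becomes negligible much earlier.

### 3.2 Identifiability above the Square Root

**Theorem 2 (Disentangling without additive noise).** *Suppose two models have confounding number at most $R$ and agree on all $k$-free regimes, where $k\ge1$. Let $P,P'$ be their laws of $(X,Y)$ under any regime with $m\ge k$ free treatments. If both models have overlap $\Gamma$, then*

$$\mathrm{TV}(P,P')\le CmR\,\exp\!\Big(-\frac{ck^2}{\Gamma m}\Big).$$

*Without any overlap assumption,*

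$$\mathrm{TV}(P,P')\le CmR\,\exp\!\Big(-\frac{ck^3}{m^2}\Big).$$

No observational data are needed. The theorem also controls the conditional effects considered by Jeunen et al. For $Y\in[0,1]$, the two versions of $\mathbb E[Y\mid\mathrm{do}(x_i),X_{-i}]$ differ by at most $4\,\mathrm{TV}(P,P')$ in $L^1(P)$.

The proof considers an experiment in which each treatment is left free with probability $t$ and is otherwise drawn from a reference policy. Its likelihood is a polynomial in $t$, and $t=1$ is the target. The data determine the coefficients up to degree $k$. Under overlap, they therefore determine the polynomial to accuracy $e^{-k}$ for $t\lesssim\sqrt{k/m}$. We show that, at typical treatment vectors, the polynomial is also controlled on a complex region with a right-angled corner at zero. Continuing it to $t=1$ multiplies the exponent by about $k/m$. Appendix A gives the details.

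Combining Theorems 1 and 2 gives the thresholds.

**Corollary 1 (Square-root law).** *Consider single-treatment effects on an outcome in $[0,1]$.*

1. *Fix $\Lambda\ge2$ and $\Gamma\ge64$. For the Lipschitz models above, $k=O\big(\sqrt{K(d\log K+\log(1/\varepsilon))}\big)$ gives ambiguity at most $\varepsilon$. For $\varepsilon<1/6$ and $d\le cK/\log K$, the binary models require $k=\Omega\big(\sqrt{Kd/\log 2d}\big)$.*
2. *For the binary models with $d=1$, $\Lambda=2$ and $\gamma=1/4$, the ambiguity is $e^{-\Theta(k^2/K)}$ throughout $C\sqrt{K\log K}\le k\le K/4$.*
3. *Assume only that the confounding number is at most $R_K$. Some sequence $k=o(K)$ makes the ambiguity vanish if and only if $\log R_K=o(K)$.*

For part 3, sufficiency follows by taking $k=\lceil CK^{2/3}\log^{1/3}(KR_K)\rceil$. Necessity is case 3 of Theorem 1.

### 3.3 Unidentifiability in the Reverse Direction

Disentangling and combining are usually treated as complementary problems. Outside additive noise models, they have different thresholds.

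**Proposition 1 (Combining requires large interventions).** *Let $1\le k\le K/7$. There are two models with $U\in[\frac14,\frac34]$ and conditionally independent $\mathrm{Bernoulli}(U)$ treatments that agree on all regimes **fixing** at most $k$ treatments. Their effects $\mathbb E[Y\mid\mathrm{do}(\mathbf 1)]-\mathbb E[Y\mid\mathrm{do}(\mathbf 0)]$ have opposite signs and magnitude at least $1/4$.*

## 4 Methodology

**Sampling without a model.** Take binary treatments with propensities in $[\gamma,1-\gamma]$, and a binary outcome. An outcome in $[0,1]$ can be rounded at random without changing its mean. Keep the treatments fixed by the target at their target values, label the others $1,\dots,m$, and put $X_{m+1}=Y$. Algorithm 1 generates these variables in causal order. Its coefficients $\lambda_\ell$ are given in Appendix C and depend only on $K$, $k$ and $\gamma$.

> **Algorithm 1: Sampling from an unseen regime**
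>
> For $j=1,\dots,m+1$:
>
> 1. For every $I\subseteq[j-1]$ with $|I|<k$, collect $N$ samples with $I\cup\{j\}$ free. Fix the other earlier treatments at their generated values, and later treatments at zero. Let $\widehat M_I(a)$ be the frequency of $\{X_I=x_I,\ X_j=a\}$.
> 2. For $a\in\{0,1\}$, compute
> $$\widehat W(a)=\sum_{J\subseteq[j-1],\,|J|<k}\lambda_{|J|}\sum_{I\subseteq J}(-1)^{|J\setminus I|}\frac{\widehat M_I(a)}{\prod_{l\in I}q_l}.$$
> 3. Normalise the positive parts of $\widehat W(0),\widehat W(1)$ to probabilities, using $1/2$ if both vanish. If $j\le m$, clip them to $[\gamma,1-\gamma]$.
> 4. Draw $x_j$ with these probabilities. Let $q_j$ be the probability of the drawn value.
>
> Return $(x_1,\dots,x_{m+1})$.

**Theorem 3 (Learning at the threshold).** *Let the confounding number be at most $R$, and let $0<\varepsilon<1/2$. Set $k=\lceil C\sqrt{K\log(KR/\varepsilon)/\gamma}\rceil$, and suppose $k\le K$. With $(K/\gamma)^{O(k)}$ samples from $k$-free regimes, Algorithm 1 returns a draw whose law is within $\varepsilon$ of the target in total variation.*

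*Conversely, take any $k\ge1$ and sufficiently large $K$. Finding the sign of a single effect of magnitude at least $1/12$, with probability $2/3$, requires $e^{cK/k}/(CK^2)$ samples from $k$-free regimes in the worst case. This holds for adaptive procedures, a scalar Lipschitz confounder, and $\gamma=1/4$.*

Averaging repeated draws estimates the effect. For fixed dimension, overlap and accuracy, the sample complexity at the threshold is thus $\exp(\tilde\Theta(\sqrt K))$. For comparison, there are $2^K$ full treatment assignments, each with its own unrestricted outcome distribution.

**Fitting a model.** Polynomially many samples suffice if a constant fraction of treatments may be left free and a model class is available. Here we use *sequential* experiments, in which an assigned value may depend on the earlier treatments of the same unit.

**Theorem 4 (Polynomial sample size).** *Let $\mathcal F$ be a finite class of models with confounding number at most $R$ that contains the truth. Let $0<\rho\le1$ and $0<\varepsilon,\beta<1/2$. Any target regime can be learned to total variation error $\varepsilon$, with probability $1-\beta$, from*

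$$(KR/\varepsilon)^{O(1/\rho^2)}\log(|\mathcal F|/\beta)$$

*samples of sequential experiments. Each experiment leaves free at most one designated treatment, and every other treatment with probability at most $\rho$. No overlap is required.*

The procedure alternates between maximising a pooled likelihood and using the fitted model as the next assignment policy, as in forward training (Ross and Bagnell, 2010).

## 5 Conclusions & Future Work

Joint interventions can reveal single effects when treatments cause each other and hidden variables modify their effects. Under overlap and $d$-dimensional confounding, the number of treatments that must be left free is $\sqrt{Kd}$, up to logarithmic factors.

These models do not contain those of Jeunen et al., since an arbitrary Gaussian covariance may require a high-dimensional confounder. We also use many more regimes than their two. Our constants are not optimised, and we make no claim about performance at small $K$.

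Two gaps remain. Without overlap and with polynomial $R$, we locate the threshold only between $\sqrt K$ and $\tilde O(K^{2/3})$. We also do not know whether the exponent $1/\rho^2$ in Theorem 4 is optimal.

# Appendix

## A Proof of Theorem 2: Identifiability above the Square Root

Substitute the values fixed by the target into the mechanisms, and label its free treatments $1,\dots,m$. A *policy* is a sequence of conditional densities $q_j(x_j\mid x_{<j})$, with joint density $Q=\prod_jq_j$. Where $Q(x)>0$, define

$$z_j^u=\frac{p_j^u}{q_j}-1\ge-1,\qquad g_u(t)=\prod_{j=1}^m(1+tz_j^u)=\sum_{\ell=0}^m\sigma_\ell^u\,t^\ell.$$

Let $P_t$ be the law of $(X,Y)$ when each treatment is independently left free with probability $t$ and otherwise drawn from the policy. Then $P_1$ is the target.

For a test $\varphi(x,y)\in[0,1]$, let $\bar\varphi(x,u)=\mathbb E\,\varphi(x,f_Y(x,u,N_Y))$. If $\varphi$ vanishes where $Q=0$, then

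$$P_t\varphi=\mathbb E_{X\sim Q}\,\mathbb E_U\big[\bar\varphi(X,U)\,g_U(t)\big],\tag{1}$$

with $X$ and $U$ independent on the right. We use the complex parametrisation

$$t(\zeta)=\frac{21}{20+\zeta},\qquad \zeta\in\mathcal S=\{|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta\}.$$

### Bounding the likelihood at complex $t$

The first lemma dominates a complex likelihood factor by a power of a real one.

**Lemma 1.** *Let $\zeta\in\mathcal S$, $t=t(\zeta)$ and $\alpha=80+4\operatorname{Re}\zeta$. For every real $z\ge-1$,*

$$|1+tz|\le\Big(1+\frac{\operatorname{Re}t}{\alpha}z\Big)^{\alpha}.$$

*Proof.* Put $\delta=20/(20+\operatorname{Re}\zeta)\in(0,1]$. Then $\alpha=80/\delta$, $0<\operatorname{Re}t\le1.05\delta$, and $|\operatorname{Im}t|\le(1-\delta)\operatorname{Re}t$. With $b=z\operatorname{Re}t\ge-1.05\delta$, it suffices to show

$$(1+b)^2+(1-\delta)^2b^2\le(1+b/\alpha)^{2\alpha}.\tag{2}$$

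For $b\ge0$, Taylor's theorem bounds the right side below by $(1+b)^2+(1-1/\alpha)b^2$. This proves (2) in that case.

Now let $b=-v<0$. The inequality $(1-x)e^x\ge1-x^2$ on $[0,1]$ and Bernoulli's inequality give

$$(1-v/\alpha)^{2\alpha}\ge e^{-2v}(1-2v^2/\alpha)\ge e^{-2v}-\delta v^2/40.$$

The degree-five Taylor polynomial of $e^{-2v}$ is a lower bound, so

$$\frac{e^{-2v}-(1-v)^2}{v^2}\ge1-\frac43v+\frac23v^2-\frac4{15}v^3.$$

This cubic is decreasing, so it is at least its value at $v=1.05\delta$. Hence the right side of (2) exceeds the left by at least

$$v^2\delta\,(0.575-0.265\delta-0.3087\delta^2)>0.\qquad\square$$

**Lemma 2.** *For every policy and $L>0$, there is a set $\mathcal T\subseteq\{Q>0\}$ with $Q(\mathcal T^c)\le e(m+1)Re^{-L}$ on which*

$$|g_u(t(\zeta))|\le e^{L(80+4\operatorname{Re}\zeta)}\quad\text{for all }u\text{ and all }\zeta\in\mathcal S.\tag{3}$$

*Proof.* For $a\in[0,1]$, set $Z_r(a)=\prod_j(1-a+a\,h_j^r/q_j)$. Under $Q$, each factor has conditional mean at most $1+1/K$ given the earlier treatments. Thus $\mathbb E_QZ_r(a)\le e$.

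We remove the dependence on $a$ as for universal portfolios (Cover and Ordentlich, 1996). The function $Z_r$ is a nonnegative combination of the polynomials $\binom m\ell a^\ell(1-a)^{m-\ell}$. Each is at most $1$ and has integral $1/(m+1)$. Hence

$$\max_aZ_r(a)\le(m+1)\int_0^1Z_r(a)\,da.$$

Let $\mathcal T$ be the set where $Q>0$ and $\max_{r,a}Z_r(a)\le e^L$. Markov's inequality and a union bound give the stated probability. If $h^r$ dominates $p^u$, Lemma 1 gives $|g_u(t)|\le Z_r(\operatorname{Re}t/\alpha)^\alpha$, which proves (3). $\square$

### Extrapolating to $t=1$

**Lemma 3.** *Let $0<\rho\le1$, let $n\ge1$ be an integer, and put $L=n\rho^2/40000$. There are nodes $t_1,\dots,t_n\in(0,\rho]$ and real weights with $\sum_i|w_i|\le e^{4n}$ such that every polynomial $g$ obeying the bound in (3) satisfies*

$$\Big|g(1)-\sum_iw_i\,g(t_i)\Big|\le e^{-L}.$$

*Proof.* Set

$$\xi_i=\frac{441}{\rho^2}\Big(1+\frac in\Big),\qquad t_i=t(\sqrt{\xi_i})\le\rho,\qquad B(\xi)=\prod_{i=1}^n\frac{\xi_i-\xi}{\xi_i+\xi}.$$

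The function $F(\xi)=g(t(\sqrt\xi))\,e^{-L(80+4\sqrt\xi)}$ is holomorphic in the right half-plane and continuous up to its boundary. By (3), $|F|\le1$ there.

Integrate $2F(\xi)/((\xi^2-1)B(\xi))$ around a large right half-disc. The integrand is $O(|\xi|^{-2})$ at infinity. At an imaginary point of modulus $y$, its modulus is at most $2/(1+y^2)$, because $|B|=1$ there. The residue theorem yields

$$\bigg|\frac{F(1)}{B(1)}+\sum_i\frac{2F(\xi_i)}{(\xi_i^2-1)B'(\xi_i)}\bigg|\le1.$$

Since $g(1)=e^{84L}F(1)$, the weights

$$w_i=-\frac{2B(1)\,e^{4L(1-\sqrt{\xi_i})}}{(\xi_i^2-1)B'(\xi_i)}$$

give error at most $e^{84L}B(1)$. This is at most $e^{-L}$, because

$$0<B(1)\le e^{-2\sum_i1/\xi_i}\le e^{-n\rho^2/441}\le e^{-85L}.$$

Finally, $|\xi_l-\xi_i|/(\xi_l+\xi_i)\ge|l-i|/(4n)$, so

$$|B'(\xi_i)|\ge\frac{(i-1)!\,(n-i)!}{2\xi_i(4n)^{n-1}}.$$

Using $4\xi_i\le\xi_i^2-1$, we obtain $\sum_i|w_i|\le(8n)^{n-1}/(n-1)!\le(8e)^n\le e^{4n}$. $\square$

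**Lemma 4.** *Take two models with confounding number at most $R$, a common policy, and the parameters of Lemma 3. Let $D(t)$ be the supremum of $|P_t\varphi-P'_t\varphi|$ over tests $\varphi\in[0,1]$ that vanish where $Q=0$. Then*

$$\mathrm{TV}(P_1,P_1')\le\mathrm{TV}(P_1^X,Q)+8(m+1)Re^{-L}+e^{4n}\max_iD(t_i),$$

*where $P_1^X$ is the treatment marginal of $P_1$.*

*Proof.* Let $\mathcal T$ be the intersection of the sets from Lemma 2 for the two models. Given any test $\varphi\in[0,1]$, apply Lemma 3 to each $g_u$ on $\mathcal T$, and integrate using (1). This gives

$$|(P_1-P_1')(\varphi\mathbf 1_{\mathcal T})|\le2e^{-L}+e^{4n}\max_iD(t_i).$$

On the complement,

$$(P_1-P_1')(\varphi\mathbf 1_{\mathcal T^c})\le P_1^X(\mathcal T^c)\le\mathrm{TV}(P_1^X,Q)+2e(m+1)Re^{-L}.$$

Add the two bounds and take the supremum over $\varphi$. $\square$

### Using the $k$-free regimes

*Proof of Theorem 2.* Choose $Q=P_1^X$. Then $q_j$ averages the first model's densities $p_j^u$ over the posterior of $U$ given $x_{<j}$. Where the posterior is undefined, use the prior. The first term in Lemma 4 vanishes.

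**Low-order coefficients agree.** Expand $\prod_j(q_j+t(p_j^u-q_j))$. The coefficient of $t^\ell$ in $P_t$ is a fixed linear combination of the measures

$$\Big(\prod_{j\notin I}q_j(x_j\mid x_{<j})\Big)\,P(dx_I,dy\mid\mathrm{do}(x_{-I}))\,dx_{-I},\qquad|I|\le\ell.$$

For $\ell\le k$, these measures agree in the two models.

**High-order coefficients are bounded.** We claim that, for either model, every $u$ and every $\ell\ge k$,

$$\mathbb E_Q|\sigma^u_\ell|\le H^\ell,\qquad H=\begin{cases}2em/k&\text{in general},\\ \sqrt{e\Gamma m/k}&\text{under overlap}.\end{cases}\tag{4}$$

In general, $\mathbb E_Q[\,|z_j^u|\mid X_{<j}]\le2$. Hence $\mathbb E_Q|\sigma_\ell^u|\le\binom m\ell2^\ell\le(2em/\ell)^\ell$.

Under overlap, let $\bar p_j=\mathbb E_Up_j^U$. This is the density of $X_j$ in a $1$-free regime, so it is common to both models. Joint convexity of $(a,b)\mapsto a^4/b^3$ gives $\int(p_j^u)^4/\bar p_j^{\,3}\le\Gamma$ for either model. It also gives $\int\bar p_j^{\,4}/q_j^3\le\Gamma$, and Jensen's inequality then gives $\int\bar p_j^{\,3}/q_j^2\le\Gamma^{2/3}\le\Gamma$. By Cauchy–Schwarz,

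$$\int\frac{(p_j^u)^2}{q_j}\le\Big(\int\frac{(p_j^u)^4}{\bar p_j^{\,3}}\int\frac{\bar p_j^{\,3}}{q_j^2}\Big)^{1/2}\le\Gamma.$$

In particular $p_j^u\ll q_j$, so $z_j^u$ has conditional mean zero and conditional second moment at most $\Gamma$. For complex $t$, it follows that

$$\mathbb E_Q|g_u(t)|^2\le(1+\Gamma|t|^2)^m\le e^{\Gamma m|t|^2}.$$

Parseval's identity on the circle $|t|^2=\ell/(\Gamma m)$ gives $\mathbb E_Q(\sigma_\ell^u)^2\le(e\Gamma m/\ell)^\ell$. This proves (4).

**Conclusion.** Take $\rho=1/(eH)$ and $n=\lceil k/8\rceil$, noting that $H\ge1$. By (1), (4) and the agreement of the low-order coefficients,

$$D(t_i)\le2\sum_{\ell>k}e^{-\ell}\le2e^{-k}.$$

Since $L\ge ck/H^2$, Lemma 4 gives

$$\mathrm{TV}(P_1,P_1')\le8(m+1)Re^{-L}+2e^{4-k/2}\le CmR\,e^{-ck/H^2}.$$

The two values of $H$ give the two bounds. $\square$

## B Proofs of Theorem 1 and Proposition 1: Unidentifiability

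**A common construction.** Let $\nu$ be a finitely supported signed measure with $\sum_v|\nu(v)|=1$. For each $v$, let $P_v$ be a product law of the bits $X_2,\dots,X_K$. Suppose that $\sum_v\nu(v)P_v$ has zero marginal on every set of at most $k$ coordinates. Let $\psi:\{0,1\}^{K-1}\to[-1,1]$.

Take $U=(V,A)$, where $V\sim|\nu|$ and $A$ is an independent fair bit. Draw $X_{2:K}$ from $P_V$. Independently, let $X_1$ equal $A$ with probability $3/4$. The two models differ only in the sign in

$$\Pr(Y=1\mid X,U)=\tfrac12\pm\tfrac12\operatorname{sgn}\nu(V)\,\psi(X_{2:K})\,X_1s_A,\qquad s_0=1,\quad s_1=-\tfrac13.$$

If $X_1$ is free, the difference between the two joint laws contains the factor $\mathbb E[X_1s_A]=\frac18-\frac38\cdot\frac13=0$. If $X_1$ is fixed and the free set $J$ has size at most $k$, it contains the factor $\sum_v\nu(v)P_v(x_J)=0$. So the models agree on the required regimes.

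Since $\mathbb Es_A=1/3$, their effects are $\pm\tau$, where

$$\tau=\tfrac16\sum_v\nu(v)\,\mathbb E_{P_v}\psi.$$

**Case 1.** Put $b=K-1$ and $\theta=2\pi(k+2)/b\le2$. Let $P_v=\mathrm{Bernoulli}(v)^{\otimes b}$ and $\psi(x)=\cos(\theta\sum_jx_j)$. Then $\mathbb E_{P_v}\psi$ is the real part of

$$e^{\mathrm ib\theta/2}\big(\cos\tfrac\theta2+\mathrm i(2v-1)\sin\tfrac\theta2\big)^b.$$

Its modulus is at least $\cos^b(\theta/2)\ge e^{-b\theta^2/4}$. As $v$ crosses $[\frac14,\frac34]$, its argument increases by

$$2b\arctan\big(\tfrac12\tan\tfrac\theta2\big)\ge b\theta/2=\pi(k+2),$$

by concavity of $\arctan$. Hence there are points $v_0<\dots<v_{k+1}$ at which $\mathbb E_{P_v}\psi$ alternates in sign and has magnitude at least $e^{-\pi^2(k+2)^2/b}$.

Take $\nu(v_i)$ proportional to $1/\prod_{l\ne i}(v_i-v_l)$. These divided-difference weights alternate in sign. They annihilate polynomials of degree at most $k$, and therefore all the required marginals. Choosing their overall sign gives the stated $\tau$.

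**Case 2.** Form $d$ blocks of $b=\lfloor(K-1)/d\rfloor$ treatments, and let any remaining treatments be fair coins. Within one block, use i.i.d. Bernoulli variables with parameters and signed weights

$$v_i=\tfrac14+\tfrac{i}{2\kappa},\qquad\nu_0(v_i)=(-1)^i\tbinom\kappa i2^{-\kappa},\qquad i=0,\dots,\kappa.$$

The measure $\nu_0$ annihilates polynomials of degree below $\kappa$. Let $\psi_0=(-1)^{\hat\imath}$, where $v_{\hat\imath}$ is the node nearest the block average. By Hoeffding's inequality, $\hat\imath$ is wrong with probability at most $2e^{-b/(8\kappa^2)}\le1/(4d)$. Therefore

$$\sum_i\nu_0(v_i)\,\mathbb E_{v_i}\psi_0\ge1-\tfrac1{2d}.$$

Take $\nu=\nu_0^{\otimes d}$, and let $\psi$ be the product of the block tests. A set of fewer than $d\kappa$ coordinates meets some block in fewer than $\kappa$ places, so its marginal vanishes. Moreover, $\tau\ge\frac16(1-\frac1{2d})^d\ge\frac1{12}$.

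In cases 1 and 2, encode $A$ and the first coordinate of $V$ by $(V_1+A)/2$. Interpolating linearly between $[\frac18,\frac38]$ and $[\frac58,\frac78]$, and clipping to $[\frac14,\frac34]$, gives $2$-Lipschitz propensities on the unit cube.

**Case 3.** Let $V\in\{0,1\}^{k+1}$ and $\nu(v)=(-1)^{\sum_jv_j}2^{-k-1}$. Set $X_{j+1}=V_j$ for $j\le k+1$, and let any remaining treatments be fair coins. Taking $\psi=(-1)^{X_2+\dots+X_{k+2}}$ gives $\tau=1/6$. $\square$

*Proof of Proposition 1.* Let $u_i=\frac12+\frac i{4k}$ for $i=0,\dots,k$, with Lagrange basis polynomials $\ell_i$. Define

$$\nu=\delta_{1/4}-\sum_i\ell_i(\tfrac14)\,(4u_i)^{-(K-k)}\,\delta_{u_i}.$$

This measure annihilates $u^{K-k},\dots,u^K$. We have $\sum_i|\ell_i(\frac14)|\le(4k)^k/k!\le(4e)^k$. So the absolute mass away from $1/4$ is at most $(8e)^k2^{-K}\le1/3$.

Draw $U$ in proportion to $|\nu|$, and set

$$\Pr(Y=1\mid X,U)=\tfrac12\pm\tfrac12\operatorname{sgn}\nu(U)\,\mathbf 1\{X=\mathbf 1\}.$$

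Under a regime fixing $s\le k$ treatments, any difference between the models is proportional to $\sum_u\nu(u)u^{K-s}=0$. The joint effects are $\pm\frac12\sum_u\nu(u)/\sum_u|\nu(u)|$, which have magnitude at least $1/4$. $\square$

## C Proofs of Theorems 3 and 4: Finite-Sample Guarantees

*Proof of Theorem 3.* Set $H=\sqrt{eK/(\gamma k)}$, $\rho=1/(eH)$ and $n=\lceil k/8\rceil$. With the nodes and weights of Lemma 3, define

$$\lambda_\ell=\sum_iw_it_i^\ell.$$

Imagine the experimental results for all possible prefixes drawn in advance. Given this table, Algorithm 1 is a policy $Q$. For the treatments, $z_l^u$ has conditional mean zero and conditional second moment at most $1/\gamma$. Thus Lemma 2 and the Parseval bound (4) apply to every prefix, with this $H$.

**Error in one step.** At step $j$, form $g_u$ from the first $j-1$ treatments, and put

$$W(a)=\frac{P(x_{<j},a)}{Q(x_{<j})}=\mathbb E_U\big[p_j^U(a\mid x_{<j})\,g_U(1)\big].$$

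For $j=m+1$, $p_j^u$ denotes the conditional law of $Y$. With exact probabilities in place of frequencies, $\widehat W(a)$ would equal

$$\mathbb E_U\Big[p_j^U(a\mid x_{<j})\sum_iw_i\sum_{\ell<k}\sigma^U_\ell t_i^\ell\Big].$$

Let $E_j=\sum_a|\widehat W(a)-W(a)|$. Outside an event of probability $e(K+1)Re^{-L}$, it is bounded by the sum of three errors:

- The extrapolation error is at most $e^{-L}$, by Lemma 3.
- The truncation error has mean at most $e^{4n}\sum_{\ell\ge k}e^{-\ell}\le2e^{4-k/2}$.
- The sampling error has mean at most $2e^{4n}(2(K+1)/\gamma)^kN^{-1/2}$, since each step uses fresh samples.

We have $L\ge c\gamma k^2/K$ and $k\ge k^2/K$. The choice of $k$ therefore makes both $L$ and $k$ at least a large multiple of $\log(KR/\varepsilon)$. Taking $N=(K/\gamma)^{O(k)}$ gives

$$\mathbb E\min(1,2E_j)\le\varepsilon/(K+1).$$

**Accumulating the errors.** Write $W=W(0)+W(1)$. Let $p=W(1)/W$ be the true conditional probability of a one, and let $\hat p$ be the algorithm's probability. Let $V(a)$ be the positive part of $\widehat W(a)$, and put $V=V(0)+V(1)$. Clipping cannot increase the error, since $p\in[\gamma,1-\gamma]$ for treatments. If $V>0$, then

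$$W|\hat p-p|\le|V(1)-W(1)|+|V-W|\le2E_j.$$

If $V=0$, then $W\le E_j$ and the same bound holds.

Couple the two prefixes maximally. Adding coordinate $j$ increases their total variation distance by at most

$$\mathbb E_Q\big[\min(1,W)\,|\hat p-p|\big]\le\mathbb E_Q\min(1,2E_j).$$

Summing over $j$ and averaging over the table gives error at most $\varepsilon$. The algorithm uses at most $(K+1)^{k+1}$ regimes, each of them $k$-free.

**Lower bound.** Take the pair from case 2 of Theorem 1 with $d=1$. It agrees on all $k_0$-free regimes for some $k_0=\Theta(\sqrt K)$. For large $K$, it has at most $K$ confounder states and overlap $64$.

By Theorem 2, the two laws under any $k$-free regime are within $CK^2e^{-cK/k}$ in total variation. Couple the observations of an adaptive procedure one at a time. After $N$ samples, the transcripts differ with probability at most $NCK^2e^{-cK/k}$. Success probability $2/3$ under both models requires this to be at least $1/3$. $\square$

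*Proof of Theorem 4.* Use Lemma 3 with $n=O(\rho^{-2}\log(KR/\varepsilon))$, chosen so that $8(K+1)Re^{-L}\le\varepsilon/(2K+2)$. Put

$$\eta=\frac{\varepsilon}{(2K+2)\,ne^{4n}},\qquad N=\Big\lceil\frac2{\eta^2}\log\frac{(K+1)|\mathcal F|}\beta\Big\rceil.$$

In round $j=1,\dots,m+1$, regard $X_j$ as the outcome, with $X_{m+1}=Y$. As the policy, use the law of $X_{<j}$ in the target regime under the previous fitted model. The first round needs no policy.

For each of $N$ units, draw $i$ uniformly from $[n]$, run the experiment $P_{t_i}$ on $X_{<j}$, and record $(i,X_{\le j})$. Later treatments are fixed arbitrarily. Fit a member of $\mathcal F$ to these records by maximum likelihood.

Suppose a model's law for one record is at total variation distance more than $\eta$ from the truth. Its Hellinger affinity with the truth is then at most $\sqrt{1-\eta^2}$. Markov's inequality, applied to the square root of the likelihood ratio, shows that it is selected with probability at most $e^{-N\eta^2/2}$. A union bound excludes all such selections, in all rounds, with probability at least $1-\beta$.

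Since $i$ is recorded and uniform, the selected model and the truth satisfy $\max_iD(t_i)\le n\eta$. Apply Lemma 4 with the truth as the first model. The error for $X_{\le j}$ exceeds the previous round's error for $X_{<j}$ by at most

$$8(K+1)Re^{-L}+ne^{4n}\eta\le\frac\varepsilon{K+1}.$$

After at most $K+1$ rounds, the error is at most $\varepsilon$. The total sample size is at most $(K+1)N$, which has the stated order. $\square$
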